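# Retrieval on two-cycles in the fully connected Blume-Emery-Griffiths neural network at low activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully connected Blume-Emery-Griffiths network with synchronous updating and no self-coupling is studied rigorously at zero temperature, for many neurons. For every pattern activity $a$ and every loading $\alpha$ below a small absolute constant, it has two-cycles with extensive basins in which about half of the neurons flip. If $a\le\alpha^5$, one oscillating state serves as a carrier for all the patterns. When a weak cue is written into it, the network reaches a two-cycle whose time average is the pattern, up to a relative error $10^{-3}$. In contrast, for small $a$ and $\alpha\ge Ca\ln(1/a)$ no fixed point is close to a pattern, whatever the self-couplings. For retrieval by time averaging, neglecting cycles therefore underestimates the capacity by a factor that diverges as $a\to0$. The carrier is obtained non-constructively and has to be part of the initial state.

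## 1 Introduction

Bollé and Busquets Blanco [1] have compared synchronous and sequential updating in the Blume-Emery-Griffiths (BEG) neural network. In their simulations two-cycles involved less than $0.5\%$ of the neurons, and they conjectured that large networks have no cycles at loadings in the retrieval region. They then imposed a non-cycle ansatz on the replica calculation. The resulting phase diagrams almost coincide with the sequential ones [2], unless self-couplings are added.

For binary neurons, cycles in which all spins flip have been studied for negative self-coupling [3,4]. Fontanari [5] found that they dominate the *average* number of attractors at small loading. Such a count does not establish their existence for typical patterns, nor any role in retrieval. Many long cycles can be stored with specially designed asymmetric couplings [6], but the rigorous capacity results for the BEG network [7,8] concern fixed points. For very sparse patterns, Heusel and Löwe [8] showed that the network performs poorly as it stands, and they repaired it by adding a threshold.

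One may therefore ask how much is lost by ignoring cycles in the unmodified network. We show that the loss in capacity is unbounded. We call a pattern retrieved if the time average of the attractor differs from it by a small fraction of its number of active neurons. For the fully connected network at zero temperature we prove the following, with $\alpha_0$ and $C$ absolute constants.

1. Without self-coupling, for every activity and every $\alpha\le\alpha_0$, there are two-cycles with extensive basins in which at least $49\%$ of the neurons flip (Theorem 1). Read as a statement about existence, the conjecture of [1] is false.
2. If moreover $a\le\alpha^5$, every pattern is retrieved on a two-cycle from any cue with overlap at least $2\alpha$. The cue must be written into a background state, the *carrier*, which is the same for all patterns (Theorem 2).
3. For small $a$ and $\alpha\ge Ca\ln(1/a)$, no fixed point retrieves a pattern, for any self-couplings (Theorem 3).

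As $a\to0$, the capacity of fixed points, and hence of sequential updating, tends to zero. The capacity of two-cycles stays at least $\alpha_0$. A tuned threshold gives a still larger capacity [8], but here neither the couplings nor the neurons are changed.

The mechanism is as follows. Measure fields in units of the signal on an active neuron. The inactive neurons of a sparse pattern are then held down by a field of order $a$, and the noise $\sqrt{\alpha a}$ overcomes it when $\alpha\gg a$. Now suppose that these neurons are in a state almost orthogonal to all patterns. Since the diagonal of the Hebb matrix has been removed, this state is an approximate eigenvector with eigenvalue $-\alpha$. It flips at every step with a margin of order $\alpha\gg\sqrt{\alpha a}$, and it averages to zero.

The main task is to obtain this margin on all but $o(N)$ neurons. We follow the scheme of second moment, concentration and Lindeberg replacement used for gapped fixed points of spin glasses by Dandi, Gamarnik and Zdeborová [9] (see also [10]). Our second moment resembles that of the symmetric perceptron [11], and non-condensed patterns are also compared with Gaussian ones in [12]. Uniform bounds on sparse perturbations go back to [13], and a gap is used to trap the dynamics in [14].

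Section 2 defines the model and Section 3 constructs the carrier. The three theorems are stated and proved in Section 4. Section 5 discusses their scope.

## 2 The model

The state is $\sigma\in\{-1,0,1\}^N$, and $\sigma^2$ denotes its coordinatewise square. There are $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ with independent entries, equal to $\pm1$ with probability $a/2$ each and to $0$ with probability $b=1-a$. Define the $N\times p$ matrices

$$Z_{1,i\mu}=\frac{\xi_i^\mu}{\sqrt a},\qquad Z_{2,i\mu}=\frac{(\xi_i^\mu)^2-a}{\sqrt{ab}} .$$

The pairs $(Z_{1,i\mu},Z_{2,i\mu})$ are independent and centred, with identity covariance. Their entries are bounded by $(ab)^{-1/2}$. For $k=1,2$, let $K_k$ be $N^{-1}Z_kZ_k^{\mathsf T}$ with its diagonal set to zero. The local fields of [1] for full connectivity, multiplied by $a$, are

$$h_1(\sigma)=K_1\sigma+\alpha J_{1,0}\,\sigma,\qquad h_2(\sigma)=b^{-1}\big(K_2\sigma^2+\alpha J_{2,0}\,\sigma^2\big).\tag{1}$$

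The self-couplings $J_{k,0}$ are zero except in Section 4.4.

At zero temperature $\sigma(t+1)=F(\sigma(t))$, where $F(\sigma)_i$ is the value $s\in\{-1,0,1\}$ maximizing $s\,h_{1,i}+s^2h_{2,i}$. Thus neuron $i$ takes the sign of $h_{1,i}$ if $|h_{1,i}|+h_{2,i}>0$, and the value $0$ if this sum is negative. Ties are broken by a fixed order, which amounts to an infinitesimal single-site energy. By the usual Lyapunov argument [15], every trajectory ends in a fixed point or a two-cycle.

The overlaps and the neural activity are

$$m_1^\nu=\frac{\xi^\nu\cdot\sigma}{aN},\qquad m_2^\nu=\frac1{abN}\sum_i\big((\xi_i^\nu)^2-a\big)\sigma_i^2,\qquad q_0=\frac1N\sum_i\sigma_i^2 .$$

We write $A_\nu$ for the support of $\xi^\nu$, $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for the Euclidean or operator norm. The parameters $a$ and $\alpha>0$ are fixed while $N\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C$ are absolute unless stated otherwise.

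By the theorem on the largest singular value of a matrix with independent entries [16], w.h.p.

$$\|Z_k\|\le(1+\sqrt\alpha+o(1))\sqrt N .\tag{2}$$

By Hoeffding's inequality, w.h.p. and uniformly in $i$ and in $\mu\ne\nu$,

$$\sum_{\mu'} Z_{k,i\mu'}^2=\alpha N+o(N),\qquad |A_\nu|=aN+o(N),\qquad \sum_{j\in A_\nu}|Z_{k,j\mu}|\le3a^{3/2}N .\tag{3}$$

The bound (2) and the first estimate in (3) also hold for standard Gaussian matrices.

## 3 Construction of the carrier

Fix $\varepsilon=10^{-4}$. Consider a state $x$ and vectors $y_1,y_2\in\mathbb R^N$, and put $B_s=\{i:y_{2,i}>s\}$. We call $(x,y_1,y_2)$ *admissible* if

- **(A1)** $\|y_1\|_\infty\le\alpha/4$ and $\|y_2\|\le10\sqrt N$;
- **(A2)** $y_{2,i}\ge\alpha-b\alpha/2$ when $x_i\ne0$, and $y_{2,i}\le-b\alpha/2$ when $x_i=0$;
- **(A3)** $\big|\,|B_s|/N-\Phi(-\sqrt{2\pi}\,s)\big|\le\varepsilon$ for all real $s$.

The support $S$ of $x$ equals $B_0$, so $|S|/N$ is within $\varepsilon$ of $1/2$.

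**Proposition 1.** *There is an absolute constant $\alpha_1>0$ with the following property. Let $0<a<1$ and $\alpha\le\alpha_1$, and fix real numbers $s_1,\dots,s_6$. Then w.h.p. there is an admissible triple such that, for $k=1,2$,*

$$\|N^{-1}Z_kZ_k^{\mathsf T}x^k-y_k\|_1=o(N),\tag{4}$$

$$\|Z_k^{\mathsf T}u\|_\infty=o(N)\quad\text{for }u=x,\ x^2,\ \mathbf 1_{B_{s_1}},\dots,\mathbf 1_{B_{s_6}} .\tag{5}$$

The state $x$ is the carrier. To construct it, we first replace $Z_1,Z_2$ by independent standard Gaussian matrices $G_1,G_2$. We use $G_2$ to choose the active neurons and $G_1$ to choose their signs.

### 3.1 The active neurons

Let $S$ maximize

$$\frac1{2N}\|G_2^{\mathsf T}\mathbf 1_S\|^2-\frac{a\alpha}2|S|,$$

and put $z=N^{-1}G_2G_2^{\mathsf T}\mathbf 1_S$. Adding or removing one site cannot increase this function. Since every row of $G_2$ has squared norm $\alpha N+o(N)$,

$$z_i\ge\frac{a\alpha}2+\frac\alpha2-o(1)\quad(i\in S),\qquad z_i\le\frac{a\alpha}2-\frac\alpha2+o(1)\quad(i\notin S).$$

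Moving each $z_i$ by $o(1)$ gives a vector $y_2$ satisfying (A2). Its norm is at most $10\sqrt N$ by (2).

For (A3), write $N^{-1}G_2^{\mathsf T}\mathbf 1_S=\rho u$ with $\|u\|=1$, so that $z=\rho\,G_2u$. Half-spaces in $\mathbb R^p$ have VC dimension $p+1$. The uniform law of large numbers for VC classes [17, Section 8.3] and the bounded-differences inequality then give the following: w.h.p., for all unit vectors $u$, the empirical distribution function of $G_2u$ is uniformly within $C\sqrt\alpha$ of $\Phi$.

Truncating at height $\alpha^{-1/4}$ and using $\|G_2u\|^2\le9N$, we obtain

$$\rho=\frac1N\sum_{i\in S}(G_2u)_i\le\frac1N\sum_i\max\{(G_2u)_i,0\}\le\frac1{\sqrt{2\pi}}+C\alpha^{1/4}.$$

Comparing $S$ with the set $\{i:G_{2,i1}>0\}$ gives $\rho^2\ge1/(2\pi)-\alpha-o(1)$. Hence the empirical distribution function of $y_2$ is within $C\alpha^{1/4}$ of $\Phi(\sqrt{2\pi}\,\cdot)$. This proves (A3) for small $\alpha$, uniformly in $a$.

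### 3.2 The signs

Condition on $G_2$, and write $G=G_1$ and $n=|S|\ge0.4N$. Let $v$ range over the vectors that are $\pm1$ on $S$ and zero elsewhere. Put $w_v=G^{\mathsf T}v/\sqrt n$ and $\hat w_v=w_v/\|w_v\|$, and let $\Pi_v$ be the projection onto $v^\perp$. With $\tau=\alpha/32$ and $R=4/\sqrt\alpha$, define the event

$$\mathcal E_v=\big\{\|w_v\|\le\tau\sqrt p,\ \ \|\Pi_vG\hat w_v\|_\infty\le R\big\}.$$

We have

$$N^{-1}GG^{\mathsf T}v=N^{-1}\|w_v\|^2\,v+N^{-1}\sqrt n\,\|w_v\|\,\Pi_vG\hat w_v .$$

On $\mathcal E_v$, every coordinate of this vector is therefore at most $\tau^2\alpha+\tau\sqrt\alpha R\le\alpha/4$ in absolute value.

We apply the second moment method to the number $\mathcal N$ of events $\mathcal E_v$ that occur. We use Anderson's inequality [18]: translating a centred Gaussian vector cannot increase the probability that it lies in a symmetric convex set.

*First moment.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and set

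$$\gamma=\Pr(|g_1|\le R)\ge1-\frac\alpha{16},\qquad P_0=\Pr(\|w_v\|\le\tau\sqrt p)\ge(\tau/2)^p .$$

Given $w_v$, the vector $\Pi_vG\hat w_v$ has the law of $\Pi_vg$. Since $g$ is an independent translate of $\Pi_vg$,

$$\Pr(\mathcal E_v)\ge P_0\gamma^N\ge e^{-n/8}.\tag{6}$$

The last step holds once $\alpha\ln(64/\alpha)+\alpha/15\le1/20$.

*Second moment.* Take $v,v'$ whose overlap $q=v\cdot v'/n$ satisfies $|q|\le1/2$. Let $\Pi$ project onto $\{v,v'\}^\perp$. Condition on $w_v,w_{v'}$, and put $r=\hat w_v\cdot\hat w_{v'}$. This fixes $(I-\Pi)G$ and leaves the law of $\Pi G$ unchanged. So $(\Pi_vG\hat w_v,\Pi_{v'}G\hat w_{v'})$ is a translate of $(\Pi g,\Pi g')$, where the $(g_i,g_i')$ are independent pairs of standard Gaussians with correlation $r$. By Anderson's inequality we may drop the translation.

The vectors $(I-\Pi)g$ and $(I-\Pi)g'$ are independent of $(\Pi g,\Pi g')$. With probability at least $1/2$, all their coordinates are at most $N^{-1/4}$ in absolute value. Put $R'=R+N^{-1/4}$ and $\gamma'=\Pr(|g_1|\le R')$. Then

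$$\Pr(\mathcal E_v\cap\mathcal E_{v'}\mid w_v,w_{v'})\le2\Pr(|g_1|\le R',|g_1'|\le R')^N\le2\big(\gamma'^2+r^2\gamma'(1-\gamma')\big)^N\le2\gamma'^{2N}e^{pr^2/14}.$$

The middle step holds because the Hermite expansion of an even function has only even terms.

The joint density of $(w_v,w_{v'})$, relative to that of two independent standard Gaussian vectors, is

$$(1-q^2)^{-p/2}\exp\frac{2q\,w_v\cdot w_{v'}-q^2(\|w_v\|^2+\|w_{v'}\|^2)}{2(1-q^2)} .$$

When both norms are at most $\tau\sqrt p$, this is at most

$$\exp\big(\tfrac23pq^2+\tfrac43\tau^2p|qr|\big)\le\exp\big(pq^2+pr^2/14\big).$$

For independent Gaussian vectors, $r$ is independent of the norms, and the even moments of $\sqrt p\,r$ are at most those of a standard Gaussian. Thus $\mathbb E\,e^{pr^2/7}\le2$, and

$$\Pr(\mathcal E_v\cap\mathcal E_{v'})\le4P_0^2\gamma'^{2N}e^{pq^2}.$$

The average of $e^{pq^2}$ over all pairs is at most $(1-2p/n)^{-1/2}\le2$. The pairs with $|q|>1/2$ form a fraction at most $2e^{-n/8}$. For these we use $\Pr(\mathcal E_v\cap\mathcal E_{v'})\le\Pr(\mathcal E_v)$ and (6). Altogether,

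$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le8(\gamma'/\gamma)^{2N}+2\le e^{CN^{3/4}} .$$

*Concentration.* It follows that $\Pr(\mathcal N>0)\ge e^{-CN^{3/4}}$. Since $\Pr(\|G\|>3\sqrt N)\le e^{-cN}$, a lower bound of the same form holds for the set of matrices with $\mathcal N>0$ and norm at most $3\sqrt N$. By Gaussian concentration, $G$ is w.h.p. within Frobenius distance $N^{2/5}$ of a matrix $G'$ in this set. For the corresponding $v$,

$$\|N^{-1}(GG^{\mathsf T}-G'G'^{\mathsf T})v\|\le6N^{2/5}.$$

Take $x=v$ and $y_1=N^{-1}G'G'^{\mathsf T}v$. We have shown that w.h.p. there is an admissible triple with

$$\|N^{-1}G_kG_k^{\mathsf T}x^k-y_k\|=o(\sqrt N),\qquad k=1,2.\tag{7}$$

### 3.3 From Gaussian to ternary patterns

In this subsection $C$ may depend on $a$ and $\alpha$. Constants $C'$ may depend on all fixed parameters, but not on $N$.

Denote the eight vectors in (5) by $u_1=x$, $u_2=x^2$, $u_3,\dots,u_8$, and fix a small $\eta>0$. Choose a deterministic net of at most $e^{C'N}$ admissible triples, such that every admissible triple has a representative with the same $u_j$ and with each $y_k$ changed by at most $\eta\sqrt N$.

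A *configuration* is a triple of the net together with vectors $\omega_{kj}\in(\eta\mathbb Z\cap[-L,L])^p$, for $k\le2$ and $j\le8$. There are at most $e^{C'N}$ configurations. For $N\times p$ matrices $X_1,X_2$ and $\phi=\ln\cosh$, define

$$r_{kj}=N^{-1/2}X_k^{\mathsf T}u_j-\omega_{kj},\qquad e_k=N^{-1/2}X_k\omega_{kk}-y_k,$$

$$H_X=\sum_{k,j}\|r_{kj}\|^2+\sum_{k,i}\phi(e_{k,i}).$$

*The Gaussian minimum.* The triple in (7) can be chosen as a function of the matrices $G_kG_k^{\mathsf T}$. Given these, $N^{-1/2}G_k^{\mathsf T}u_j$ is uniform on a sphere, whose radius is w.h.p. at most $3\sqrt N$. Its coordinates then have fourth moments at most $C$.

For $L$ large enough, rounding this vector to the grid gives a mean squared error at most $2\eta^2p$. Together with (7) and $\phi(s)\le s^2/2$, this yields

$$\mathbb E\min H_G\le C\eta^2N+o(N).\tag{8}$$

On the exceptional event, any configuration with all $\omega_{kj}=0$ contributes $o(N)$ to this expectation.

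*Replacement.* Fix $\lambda>0$. Let $\mathcal F(X)=\ln\sum e^{-\lambda H_X}$, where the sum is over configurations, and let $\langle\cdot\rangle$ be the associated Gibbs average. Following Lindeberg's method [19], we replace the pairs $(G_{1,i\mu},G_{2,i\mu})$ by $(Z_{1,i\mu},Z_{2,i\mu})$ one at a time.

Consider one step, and freeze the pair at position $(i,\mu)$ at a value $\zeta\in\mathbb R^2$. Put $D=\sum_{k,j}r_{kj,\mu}^2$. For $l\le3$, the $l$-th derivatives of $H_X$ in $\zeta$ are at most $C'N^{-l/2}(1+\sqrt D)$. Hence

$$|\partial_\zeta^3\mathcal F|\le C'N^{-3/2}\langle1+D^2\rangle .\tag{9}$$

To bound the right-hand side, remove the term $D$ from $H_X$ and set column $\mu$ to zero in the vectors $e_k$. Call the resulting objects $H^0$, $e_k^0$ and $\langle\cdot\rangle_0$. They are independent of column $\mu$. By Taylor's formula,

$$|H_X-H^0-D-U|\le C'Q,$$

where

$$U=N^{-1/2}\sum_{k,l}\phi'(e^0_{k,l})X_{k,l\mu}\,\omega_{kk,\mu},\qquad Q=N^{-1}\sum_{k,l}X_{k,l\mu}^2 .$$

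Jensen's inequality, applied to the denominator of the Gibbs average, gives

$$0\le\Lambda:=\ln\langle e^{\lambda D}\rangle\le C'Q+\ln\langle e^{-\lambda U}\rangle_0+\lambda\langle D+U\rangle_0 .$$

Fix a configuration. Then $U$ and each $r_{kj,\mu}$ consist of a constant of size at most $C'(1+\|\zeta\|)$ and a sum of independent centred subgaussian terms with coefficients $O(N^{-1/2})$. Using $(\ln W)^2\le W$ for $W\ge1$, we get $\mathbb E\Lambda^2\le C'e^{C'\|\zeta\|}$.

By Markov's inequality, the Gibbs probability of $\lambda D>\Lambda+s$ is at most $e^{-s}$. So $\langle D^2\rangle\le C'(1+\Lambda^2)$, and (9) gives

$$\mathbb E|\partial^3_\zeta\mathcal F|\le C'N^{-3/2}e^{C'\|\zeta\|}.$$

The two laws of the pair have the same first and second moments, and both have all exponential moments. Each replacement therefore changes $\mathbb E\mathcal F$ by $O(N^{-3/2})$, and all $Np$ replacements change it by $O(\sqrt N)$.

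Since $|\lambda^{-1}\mathcal F+\min H_X|\le\lambda^{-1}\ln(\text{number of configurations})$ and $\lambda$ is arbitrary, (8) holds for $Z$ as well. Thus $\min H_Z\le\eta N$ with probability at least $1-C\eta-o(1)$. By (2) and the inequality $|s|\le C(\phi(s)+\sqrt{\phi(s)})$, a minimizing configuration then satisfies

$$\|Z_k^{\mathsf T}u_j\|_\infty\le L\sqrt N+\sqrt\eta\,N,\qquad\|N^{-1}Z_kZ_k^{\mathsf T}x^k-y_k\|_1\le C\sqrt\eta\,N .$$

Letting $\eta\to0$ sufficiently slowly proves Proposition 1. ∎

### 3.4 Cross-talk of sparse perturbations

Let $K_k^\nu$ be $K_k$ with pattern $\nu$ left out, and put $\kappa=\alpha b/100$. Given $\delta>0$, call a vector *negligible* if at most $\delta N/40$ of its coordinates exceed $\kappa$ in absolute value.

**Lemma 1.** *Let $\alpha\le1$. There is an absolute $c>0$ such that the following hold w.h.p., simultaneously for all $k$, $\nu$ and $d\in\{0,\pm1,\pm2\}^N$.*

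*(i) If $0<\delta<1$ is fixed with $\delta\ln(e/\delta)\le c\alpha^2ab^2$, and $d$ has at most $\delta N$ nonzero entries, then $K_kd$ and $K_k^\nu d$ are negligible.*

*(ii) If $\alpha$ is below an absolute constant, $a\le\alpha^5$ and $\delta=a^{3/2}$, then (i) applies. In addition, $K_k^\nu d$ is negligible whenever $d$ is supported on $A_\nu$.*

*Proof.* Let $K$ be one of these matrices and suppose that $Kd$ is not negligible. Then some $f\in\{0,\pm1\}^N$ with at most $\delta N$ nonzero entries has $f\cdot Kd>\kappa\delta N/40$.

Restrict $d$ to a uniformly random set of sites and $f$ to its complement. Since $K$ has zero diagonal, this divides $f\cdot Kd$ by four on average. It therefore suffices to exclude

$$f\cdot Kd>\kappa\delta N/160\tag{10}$$

for $f$ and $d$ with disjoint supports.

For such a pair, $f\cdot Kd=\sum_{i,\mu}f_iZ_{k,i\mu}w_\mu$ with $w=N^{-1}Z_k^{\mathsf T}d$. Coordinate $\nu$ is omitted when $K=K_k^\nu$. Condition on the rows in the support of $d$, and on pattern $\nu$ if it is omitted. This fixes $w$, and Bernstein's inequality bounds the probability of (10) by

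$$\exp\Big(-c\,\delta N\min\Big\{\frac{\kappa^2}{\|w\|^2},\ \frac{\kappa\sqrt{ab}}{\|w\|_\infty}\Big\}\Big).\tag{11}$$

In case (i), by (2) we need only consider $\|w\|^2\le36\delta$ and $\|w\|_\infty\le2\delta/\sqrt{ab}$. Then (11) is at most $e^{-c'\alpha^2ab^2N}$. There are at most $e^{CN\delta\ln(e/\delta)}$ pairs $(f,d)$, so a union bound applies.

In case (ii), the hypothesis of (i) holds because $\sqrt a\ln(1/a)/\alpha^2$ is small. For $d$ supported on $A_\nu$, by (2) and (3) we need only consider $\|w\|^2\le72a$ and $\|w\|_\infty\le6a^{3/2}$. Then (11) is at most $e^{-c'\alpha^2\sqrt a\,N}$. There are at most $e^{CaN}$ pairs for each $\nu$, and $\sqrt a/\alpha^2$ is small. A union bound finishes the proof. ∎

## 4 Cycles and retrieval properties

Fix an absolute constant $\alpha_0\le\varepsilon/4$ small enough for Proposition 1 and Lemma 1. By (1), (3) and (4), the fields of the carrier satisfy, outside a set of $o(N)$ sites,

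$$h_{1,i}(x)=y_{1,i}-\alpha x_i+o(1),\qquad h_{2,i}(x)=\frac{y_{2,i}-\alpha x_i^2}{b}+o(1).\tag{12}$$

At these sites, (A1) and (A2) give, up to $o(1)$,

$$\begin{aligned}-x_ih_{1,i}(x)\ge\tfrac34\alpha\quad\text{and}\quad|h_{1,i}(x)|+h_{2,i}(x)&\ge\tfrac14\alpha&&\text{if }x_i\ne0,\\ |h_{1,i}(x)|+h_{2,i}(x)&\le-\tfrac14\alpha&&\text{if }x_i=0.\end{aligned}\tag{13}$$

Each of these neurons is sent to $-x_i$ with a margin. The same statements hold for $-x$, because $h_1$ is odd and $h_2$ is even.

### 4.1 Two-cycles at small loading

**Theorem 1.** *Let $0<a<1$, $\alpha\le\alpha_0$ and $J_{1,0}=J_{2,0}=0$. There is $\delta=\delta(a,\alpha)>0$ such that w.h.p. some state $x$ has the following property. The map $F$ sends the Hamming ball of radius $\delta N$ around $\pm x$ into the ball around $\mp x$. Every trajectory starting in these balls ends in a two-cycle in which at least $0.49N$ neurons change sign at each step.*

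*Proof.* Let $x$ be the carrier, and take $\delta\le\varepsilon$ as in Lemma 1(i). For $\sigma$ in the ball around $x$, apply the lemma to $\sigma-x$ and to $\sigma^2-x^2$. On all but $\delta N/20$ sites, each field of $\sigma$ differs from that of $x$ by at most $\alpha/100$. By (13), $F(\sigma)$ agrees with $-x$ on all but $\delta N/20+o(N)$ sites. The same argument applies to $-x$. At least $|S|-2\delta N\ge0.49N$ neurons change sign at each step. ∎

This includes the case $a=2/3$ simulated in [1], at loadings inside its retrieval region.

### 4.2 Retrieval at low activity

**Theorem 2.** *Let $\alpha\le\alpha_0$, $a\le\alpha^5$ and $J_{1,0}=J_{2,0}=0$. Then w.h.p. there is a state $x$ such that the following holds for every pattern $\nu$. Let $\sigma(0)$ be any state that has $m_1^\nu\ge2\alpha$ and agrees with $x$ on all but $a^{3/2}N$ of the sites outside $A_\nu$. Then for all $t\ge6$,*

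$$m_1^\nu(t)\ge0.999,\qquad|m_2^\nu(t)-\tfrac12|\le0.01,\qquad\Big\|\frac{\sigma(t)+\sigma(t+1)}2-\xi^\nu\Big\|_1\le10^{-3}aN .$$

*The trajectory ends in a two-cycle in which at least $0.49N$ neurons change sign at each step.*

*Proof.* Put $\delta=a^{3/2}$ and $\Psi(m)=\Phi\big(\sqrt{2\pi}\,(2m-\frac12)\big)$. We use the following six overlap levels.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $M_j$ | 0 | 0.1 | 0.22 | 0.43 | 0.81 | 0.99 |
| lower bound on $\Psi(M_j)$ | 0.104 | 0.225 | 0.440 | 0.816 | 0.997 | 0.9998 |

Take the carrier of Proposition 1 with $s_j=b(\frac12-2M_j+2\varepsilon)$. Write $\xi=\xi^\nu$ and $A=A_\nu$. By (5), uniformly in $\nu$,

$$\xi\cdot x=o(N),\qquad|S\cap A|=a|S|+o(N),\qquad|B_{s_j}\cap A|=a|B_{s_j}|+o(N).\tag{14}$$

Suppose that $\sigma$ has overlap $m=m_1^\nu\ge2\alpha$ and differs from $x$ on at most $\delta N$ sites outside $A$. The case of $-x$ is identical. Separating the contribution of pattern $\nu$ gives

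$$h_{1,i}(\sigma)=h_{1,i}(x)+m\,\xi_i+\big(K_1^\nu(\sigma-x)\big)_i+o(1),$$

$$h_{2,i}(\sigma)=h_{2,i}(x)+\frac{\xi_i^2-a}b\,\ell+\frac1b\big(K_2^\nu(\sigma^2-x^2)\big)_i+o(1),$$

where

$$\ell=\frac1{aN}\sum_{l\in A}(\sigma_l^2-x_l^2)-\frac1{bN}\sum_{l\notin A}(\sigma_l^2-x_l^2).$$

We have $|\ell|\le2$. Since $\sigma_l^2\ge\xi_l\sigma_l$, (14) also gives $\ell\ge m-\frac12-\varepsilon-2\delta-o(1)$.

Split each of $\sigma-x$ and $\sigma^2-x^2$ into its parts on and off $A$, and apply Lemma 1. Outside an exceptional set of at most $\delta N/10+o(N)$ sites, (12) holds and both cross-talk terms are at most $\alpha/50$ in absolute value. Below we use only that there are at most $\delta N/4$ exceptional sites.

*Sites outside $A$.* The pattern contributes nothing to $h_1$ and at most $2a/b$ to $h_2$. At a non-exceptional site the margin in (13) remains at least

$$\frac\alpha4-\frac\alpha{25}-\frac{2a}b-o(1)\ge\frac\alpha5 .$$

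Thus $F(\sigma)$ differs from $-x$ on at most $\delta N$ sites outside $A$.

*Sites in $A$.* At a non-exceptional site $|h_{1,i}(x)|\le\frac54\alpha+o(1)$. Therefore

$$\xi_ih_{1,i}(\sigma)\ge m-\tfrac32\alpha\ge\tfrac12\alpha,$$

and the neuron does not take the value $-\xi_i$. Moreover,

$$|h_{1,i}(\sigma)|+h_{2,i}(\sigma)\ge\frac{y_{2,i}}b+2m-\frac12-\varepsilon-3\alpha .$$

If $m\ge M_j$ and $i\in B_{s_j}$, the right-hand side is at least $\varepsilon-3\alpha\ge\alpha$, and the neuron takes the value $\xi_i$. By (14) and (A3), the new overlap $m'$ satisfies

$$m'\ge\frac{|B_{s_j}\cap A|-\delta N/2}{aN}\ge\Phi(-\sqrt{2\pi}\,s_j)-\varepsilon-\sqrt a\ge\Psi(M_j)-4\varepsilon .$$

The last step uses that $\Phi(\sqrt{2\pi}\,\cdot)$ is 1-Lipschitz and that $2a+\sqrt a\le\varepsilon$.

*Iteration.* The state $F(\sigma)$ satisfies our hypotheses with $-x$ in place of $x$. By the table, the overlap climbs at least one level per step, and $m_1^\nu(t)\ge0.9994$ for all $t\ge6$.

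The $\ell^1$ error of the time average is then at most $(0.0006+o(1))aN$ on $A$, and at most $2\delta N$ off $A$. The fraction of active neurons is at least $0.999$ on $A$ and within $0.001$ of $\frac12$ off $A$, which gives the estimate for $m_2^\nu$. Finally, at least $|S|-|A|-2\delta N\ge0.49N$ neurons change sign at each step. ∎

By (5), the carrier has vanishing overlap with every pattern, so it is the cue alone that selects $\nu$. Both final overlaps are positive, as in the retrieval phase of [1].

### 4.3 Finite temperature

At temperature $T$, in the units of [1], a neuron takes the value $s$ with probability proportional to $\exp[(s\,h_{1,i}+s^2h_{2,i})/(aT)]$. Every value excluded in the proof above loses to another value by at least $\alpha/5$. Suppose that

$$T\le\frac{\alpha}{10\,a\ln(1/a)} .$$

Then each non-exceptional neuron takes an excluded value with probability at most $2a^2$, independently given the present state. More than $\delta N/10$ of them do so with probability at most $(20e\sqrt a)^{\delta N/10}\le e^{-\delta N/10}$. Otherwise they fit within the allowance of $\delta N/4$ exceptional sites.

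The three estimates of Theorem 2 therefore hold w.h.p. for $6\le t\le e^{\delta N/20}$. For fixed $\alpha$, this covers any given temperature once $a$ is small enough.

### 4.4 Fixed points and self-couplings

For $\alpha>0$, put $\bar\alpha=\min(\alpha,1)$ and define $q_*\in(0,1)$ by

$$q_*\ln(e/q_*)=10^{-7}\bar\alpha .$$

For small $a$, the condition $a\le q_*/2$ holds as soon as $\alpha\ge Ca\ln(1/a)$.

**Theorem 3.** *Let $a\le q_*/2$. Then w.h.p., for all real $J_{1,0}$ and $J_{2,0}$, the map $F$ sends every state with $a/2\le q_0\le q_*$ to a state with activity greater than $q_*$. Consequently:*

*(i) no fixed point lies within $\ell^1$ distance $aN/3$ of a pattern;*

*(ii) if the time average of a two-cycle lies within that distance of a pattern, at least $(q_*-2a)N$ neurons change state at each step.*

*Proof.* Let $D$ be the support of the state, and put $w=N^{-1}Z_2^{\mathsf T}\mathbf 1_D$. A neuron $i\notin D$ feels no self-coupling. It becomes active whenever

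$$Y_i:=\sum_\mu Z_{2,i\mu}w_\mu>0 .$$

There are at most $e^{10^{-7}\bar\alpha N}$ sets $D$ to consider. W.h.p. they all satisfy

$$\|w\|^2\le3(1+\alpha)q_0,\qquad\#\big\{\mu:|w_\mu|\ge\tfrac12\sqrt{q_0/N}\big\}\ge p/2 .\tag{15}$$

The first bound follows from (2). For the second, the $p$ events are independent, and each has probability at least $0.6$ by the central limit theorem. The bound therefore fails for a given $D$ with probability at most $e^{-p/50}$.

Fix $D$, condition on its rows, and assume (15). Write

$$Y_i=\sum_\mu(\chi_\mu-a)\theta_\mu,\qquad\chi_\mu=(\xi_i^\mu)^2,\qquad\theta_\mu=\frac{w_\mu}{\sqrt{ab}}\ge-\frac{q_0}b .$$

Let $c_1=10^{-5}$ and $M=\lceil c_1\bar\alpha/a\rceil$, so that $c_1\bar\alpha\le aM\le2c_1\bar\alpha$. Let $\mathcal M$ index the $M$ largest $\theta_\mu$. Let $W$ be the part of $Y_i$ coming from $\mu\notin\mathcal M$, and let $\varsigma^2$ be its variance. For large $N$, (15) gives $\varsigma^2\ge\alpha q_0/9$. Hence

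$$\frac{q_0}b\le3\varsigma,\qquad a\sum_{\mu\in\mathcal M}|\theta_\mu|\le\sqrt{aM/b}\,\|w\|\le\sqrt{24c_1\alpha q_0}<\frac\varsigma{14}.\tag{16}$$

Suppose first that $\min_{\mathcal M}\theta_\mu\le3\varsigma$. Then every term of $W$ is bounded by $3\varsigma$, so $\mathbb EW^4\le12\varsigma^4$. Hölder's inequality gives $\mathbb E\max(W,0)=\frac12\mathbb E|W|>\varsigma/7$. The Cauchy-Schwarz inequality then gives $\Pr(W>\varsigma/14)\ge1/196$. Independently of $W$, all $\chi_\mu$ with $\mu\in\mathcal M$ vanish with probability at least $1/2$. By (16), $\Pr(Y_i>0)\ge1/392$.

Suppose instead that $\min_{\mathcal M}\theta_\mu>3\varsigma$. With probability at least $aM/2$, some $\chi_\mu$ with $\mu\in\mathcal M$ equals one. Independently, $W\ge-2\varsigma$ with probability at least $3/4$. By (16), these two events imply $Y_i>0$.

In both cases $\Pr(Y_i>0)\ge c_1\bar\alpha/4$. There are at least $N/2$ sites outside $D$, and their rows are independent. By Chernoff's bound, at least $c_1\bar\alpha N/16>q_*N$ of them become active, except with probability $e^{-c_1\bar\alpha N/64}$. Since $c_1/64>10^{-7}$, a union bound over $D$ proves the first assertion.

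A vector within $\ell^1$ distance $aN/3$ of a pattern has $\ell^1$ norm between $aN/2$ and $2aN$. This gives (i). In (ii), one state of the cycle has activity at least $a/2$, so one of the two has activity greater than $q_*$. At most $2aN$ of its active neurons keep their value. ∎

Sequential updating has the same fixed points, so (i) applies to it too. Part (ii) shows that, in this regime, extensive oscillation is necessary for retrieval.

Large self-couplings destroy the effect. For a two-cycle $(\sigma,\sigma')$, adding the inequalities that define the two updates gives

$$\sum_k(\sigma^k-\sigma'^k)\cdot\big(h_k(\sigma)-h_k(\sigma')\big)\le0 .$$

If $J_{1,0},J_{2,0}>1$, both matrices $K_k+\alpha J_{k,0}I$ are w.h.p. positive definite by (3), which forces $\sigma=\sigma'$. For $a\le q_*/2$, no attractor then retrieves a pattern in our sense.

## 5 Concluding remarks

We have compared fixed points and two-cycles as memories of the fully connected BEG network. At low activity, fixed points cannot retrieve beyond a loading of order $a\ln(1/a)$, whatever the self-couplings. Without self-coupling, two-cycles retrieve every pattern at a loading that does not depend on $a$. For retrieval by time averaging, the near equivalence of synchronous and sequential updating found in [1] therefore does not extend to all attractors and all activities.

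The constant $\alpha_0$ obtained here is very small, and we have not optimized it. The proof gives no efficient way to find the carrier. We do not claim that these cycles minimize the free energy, or that they are reached from random initial states, so the results are compatible with the simulations in [1]. Diluted architectures are not treated, nor are two-cycles whose two states are both close to a pattern.

## References

1. D. Bollé and J. Busquets Blanco, Eur. Phys. J. B **47**, 281 (2005); arXiv:cond-mat/0505326.
2. D. Bollé and T. Verbeiren, J. Phys. A **36**, 295 (2003).
3. J.F. Fontanari and R. Köberle, J. Phys. France **49**, 13 (1988).
4. F.L. Metz and W.K. Theumann, *Instability of frozen-in states in synchronous Hebbian neural networks*, arXiv:0805.1839.
5. J.F. Fontanari, J. Phys. A **30**, 6655 (1997).
6. A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale, *Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks*, arXiv:2605.24611.
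7. M. Löwe and F. Vermet, J. Phys. A **38**, 3483 (2005).
8. J. Heusel and M. Löwe, *The sparse Blume-Emery-Griffiths model of associative memories*, arXiv:1711.08626.
9. Y. Dandi, D. Gamarnik and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, arXiv:2305.03591.
10. D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs*, Ann. Probab. **52** (2024).
11. B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A **52**, 294003 (2019).
12. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
13. C.M. Newman, Neural Networks **1**, 223 (1988); J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).
14. M. Sellke, *Exponentially slow mixing of the low temperature SK model*, preprint (2025).
15. E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980).
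16. Y.Q. Yin, Z.D. Bai and P.R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988).
17. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
18. T.W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955).
19. S. Chatterjee, Ann. Probab. **34**, 2061 (2006).
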